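# Optimal Uniform Error Bounds for Best Interpolation with a Constrained kth Derivative

Claude

*Autonomous unpublished manuscript*

Let $f$ be a function on a compact interval whose $k$th derivative is bounded and satisfies $l\le f^{(k)}\le u$, where $l$ and $u$ are measurable and may be infinite. Consider the functions that obey the same constraint, agree with $f$ on a mesh of size $h$, and share its derivatives of order less than $k$ at the endpoints. Let $s$ be the one whose $k$th derivative has least $L_2$ norm. We prove that
$$\|f^{(j)}-s^{(j)}\|_\infty\le c_k\,h^{k-j}\operatorname{dist}_\infty(f^{(k)},S),\qquad 0\le j<k,$$
where $S$ is the space of splines of order $k$ on the mesh. The constant is independent of the mesh and of $l$ and $u$. In particular, for $k$-convex $f\in W^{2k}_\infty$, best $k$-convex interpolation converges uniformly at the optimal rate $h^{2k}$ on arbitrary meshes. The proof combines the perturbation theorem of Deutsch, Li, and Ward with a new estimate for weighted least squares spline approximation, valid uniformly for all weights between $0$ and $1$. The bound fails for $j=k$, already for convex interpolation.

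## 1. INTRODUCTION

A standard way to fit a curve of prescribed shape to data is to minimize an energy over the interpolants having that shape. Fix $k\ge1$, a compact interval $\Omega$, and a finite mesh $\Delta\subset\Omega$ containing the endpoints. Let $h$ be the largest gap in $\Delta$. Given measurable functions $l,u:\Omega\to[-\infty,\infty]$, form the *order interval*
$$C:=\{x\in L_2(\Omega)\mid l\le x\le u\text{ a.e.}\}.$$
Suppose that $f\in W_2^k(\Omega)$ and $f^{(k)}\in C$. The *best constrained interpolant* of $f$ is the function $s\in W_2^k(\Omega)$ that minimizes $\|s^{(k)}\|_2$ subject to
$$s^{(k)}\in C,\qquad s=f\text{ on }\Delta,\qquad s^{(j)}=f^{(j)}\text{ at both endpoints for }j<k. \tag{1.0.1}$$
The choice $l=0$, $u=\infty$ gives best $k$-convex interpolation, and for $k=2$ the convex cubic spline.

Problems of this kind were studied in [10, 15, 12, 5]. Deutsch, Li, and Ward [6] gave a general description of their solutions, and Newton methods for computing them are analyzed in [7]. Our concern is accuracy: *can the constraint make the interpolant converge more slowly?*

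Let $S$ be the space of splines of order $k$ (degree less than $k$) on $\Omega$ with simple knots at the interior mesh points. We will prove that
$$\|f^{(j)}-s^{(j)}\|_\infty\le c_k\,h^{k-j}\operatorname{dist}_\infty(f^{(k)},S),\qquad 0\le j<k, \tag{1.0.2}$$
*with $c_k$ depending on $k$ alone*. Four features of the result should be noted.

1. It gives $\|f-s\|_\infty\le c_kh^{2k}\|f^{(2k)}\|_\infty$, the same order as for the unconstrained spline of degree $2k-1$. The corresponding estimate holds in every $L_p$, $1\le p\le\infty$.

2. There is no condition on the mesh ratios.

3. There is no constraint qualification. The derivative $f^{(k)}$ may touch $l$ or $u$ on an arbitrary measurable set.

4. The restriction $j<k$ is needed. For $j=k$ we obtain a bound in the mean square over each interval of length $h$. Examples with $k=2$ show that no higher mean can be used.

Without constraints, $s^{(k)}$ is the orthogonal projection of $f^{(k)}$ onto $S$. In that case (1.0.2) follows from the exponential decay of the inverse Gram matrix [8, 2]. It even holds for $j=k$, by Shadrin's proof of de Boor's conjecture [18] (see also [9]). With constraints, the nonexpansiveness of metric projections gives $\|f^{(k)}-s^{(k)}\|_2\le\operatorname{dist}_2(f^{(k)},S)$. This yields (1.0.2) only with an additional factor $(|\Omega|/h)^{1/2}$. We know of no earlier proof of the full uniform rate, even for the convex cubic spline.

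Related results concern other approximants. Kopotun and Shadrin [13] compare $k$-monotone and unconstrained approximation by splines with free knots. Lebair and Shen [14] prove uniform stability for a $k$-monotone regression spline with fixed knots.

Our starting point is the representation of [6], from which we deduce that $f^{(k)}-s^{(k)}$ is a weighted least squares residual. All that is known about the weight is that it lies between $0$ and $1$. The classical estimates for weighted spline projections (e.g., [11]) require a positive lower bound for the weight. Without one there is no uniform decay in the local $L_2$ norm (Example 6.2), so a different argument is required.

Sections 2 and 3 develop a comparison inequality for splines with the greatest possible number of sign changes. The weighted least squares estimate is proved in Section 4, and the main results follow in Section 5. Section 6 contains the examples. We treat functions of one variable, and the constraint always acts on the derivative that appears in the energy.

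The letter $c$ denotes positive constants that depend only on $k$ and may change from line to line. For a compact interval $J$, we write $|J|$ for its length and $\|\cdot\|_J$ for the norm of $L_\infty(J)$. A function has *at least $n$ sign changes* if it takes nonzero values of alternating sign at $n+1$ successive points. The metric projection onto a closed convex set $K$ is $P_K$, and ri denotes relative interior. We will use the following result.

**THEOREM 1.1** ([6, Theorems 3.2 and 3.12]). *Let $C$ be a closed convex subset of a Hilbert space $X$, let $A$ be a bounded linear map from $X$ into a finite-dimensional Hilbert space $Y$, and let $K=C\cap A^{-1}(b)$.*

(1) *If $P_C(x+A^*y)\in K$, then $P_K(x)=P_C(x+A^*y)$.*

(2) *If $b\in\operatorname{ri}A(C)$, then such a $y\in Y$ exists for every $x\in X$.*

## 2. DOMINATED SPLINES

In Sections 2–4, $(t_i)_{i\in\mathbb Z}$ is a strictly increasing sequence of *knots*, unbounded in both directions, with $t_{i+1}-t_i\le h$. The intervals $[t_i,t_{i+1}]$ are called *cells*. Let $N_i$ be the normalized B-spline of order $k$ with support $[t_i,t_{i+k}]$. A *spline* is a finite sum $v=\sum v_iN_i$, and $v_i$ denotes its $i$th coefficient. We put
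$$S_n:=\operatorname{span}\{N_0,\dots,N_n\}.$$
The following facts can be found in [3, 17].

**LEMMA 2.1.**

(1) *The B-splines that do not vanish on a given cell are linearly independent there.*

(2) *If $k\ge2$, then $v'$ is the spline of order $k-1$ with coefficients $(k-1)(v_i-v_{i-1})/(t_{i+k-1}-t_i)$.*

(3) *A spline has no more sign changes than its coefficient sequence. In particular, a member of $S_n$ has at most $n$.*

(4) *If $z_1<\dots<z_n$ and $N_{i-1}(z_i)>0$ for all $i$, then interpolation from $S_{n-1}$ at these points is uniquely solvable.*

(5) *The integral $\int e^{(k)}N_i$ is a positive multiple of the divided difference $[t_i,\dots,t_{i+k}]e$.*

Let $P$ be a polynomial of degree less than $k$, and let $0\le q<k$. Define
$$\lambda[x_1,\dots,x_q]P:=\sum_{i=0}^q\frac{(q-i)!}{q!}\,\mathrm e_i(x_1-\tau,\dots,x_q-\tau)\,P^{(k-1-q+i)}(\tau),$$
where $\mathrm e_i$ is the $i$th elementary symmetric function. This is the blossom of $P^{(k-1-q)}$ at $(x_1,\dots,x_q)$, and it does not depend on $\tau$.

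**LEMMA 2.2.**

(1) *If $P$ agrees with the spline $v$ on $(t_m,t_{m+1})$ and $i\le m\le i+q$, then $\lambda[t_{i+1},\dots,t_{i+q}]P$ is the $i$th coefficient of $v^{(k-1-q)}$.*

(2) *The functional $\lambda[x_1,\dots,x_q]$ annihilates $(\,\cdot-x_i)^{k-1}$ for $1\le i\le q$.*

(3) *If $x_1,\dots,x_{k-1}$ lie within distance $k|I|$ of an interval $I$, then*
$$c^{-1}\|P\|_I\le\max_{0\le q<k}|I|^{k-1-q}\,|\lambda[x_1,\dots,x_q]P|\le c\|P\|_I.$$

*Proof.* Statement (1) is the de Boor–Fix formula [4] in blossom form [16]. Statement (2) holds because the blossom of $(\,\cdot-x)^q$ is $\prod_i(x_i-x)$. For (3), rescale to $I=[0,1]$ and take $\tau=0$. The $k$ functionals are then obtained from $P^{(k-1)}(0),\dots,P(0)$ by a triangular matrix with unit diagonal and entries bounded in terms of $k$. ∎

**DEFINITION 2.3.** A spline $r$ **dominates** a spline $v$ if, for one fixed choice of sign, $\pm(-1)^ir_i\ge|v_i|$ for every $i$.

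By Lemma 2.1(2), domination is inherited by the derivatives of order less than $k$. The knots in the interior of an interval $J$ cut it into subintervals, which we call its *pieces*.

**LEMMA 2.4.** *Suppose that $r$ dominates $v$.*

(1) *If $J$ has at most $k-1$ interior knots and $I_0$ is a longest piece of $J$, then for every real $\gamma$,*
$$\|v-\gamma\|_J\le c\,(\|v-\gamma\|_{I_0}+\|r\|_J).$$

(2) *If $J$ has at least $k-1$ interior knots, then $\|v\|_J\le c\|r\|_J$.*

*Proof.* For a piece $I$, let $v_I$ and $r_I$ be the polynomials that represent $v$ and $r$ there.

(1) List the pieces in order of decreasing length, beginning with $I_0$. Given a piece $I'\ne I_0$, choose an earlier piece $I$ with no earlier piece between it and $I'$. Then $|I|\ge|I'|$, and the intervening pieces are no longer than $I'$.

Let $x_1,\dots,x_p$ be the knots met in passing from $I'$ to $I$, in that order, so that $1\le p\le k-1$. Put $x_i:=x_p$ for $p<i<k$. All these points lie within distance $k|I'|$ of both $I'$ and $I$. Write $\lambda_q:=\lambda[x_1,\dots,x_q]$.

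If $q<p$, then $k-1-q\ge1$, so $\lambda_q$ annihilates constants. Domination and Lemma 2.2(1), (3) give
$$|\lambda_q(v_{I'}-\gamma)|\le|\lambda_qr_{I'}|\le c\,|I'|^{q+1-k}\|r\|_{I'}.$$
If $q\ge p$, then $\lambda_q$ annihilates $v_{I'}-v_I$, which is a linear combination of the polynomials $(\,\cdot-x_i)^{k-1}$, $i\le p$. Therefore
$$|\lambda_q(v_{I'}-\gamma)|\le c\,|I|^{q+1-k}\|v-\gamma\|_I\le c\,|I'|^{q+1-k}\|v-\gamma\|_I.$$
By Lemma 2.2(3), $\|v-\gamma\|_{I'}\le c(\|v-\gamma\|_I+\|r\|_J)$. There are at most $k$ pieces, so (1) follows by going through the list.

(2) We may assume that $J$ has exactly $k-1$ interior knots, since it is a union of such subintervals. Number these knots $x_1,\dots,x_{k-1}$ by moving outward from $I_0$, first to the left and then to the right. Lemma 2.2(1) applies on $I_0$ to each $\lambda[x_1,\dots,x_q]$. Domination and Lemma 2.2(3) then give $\|v\|_{I_0}\le c\|r\|_{I_0}$. Now use (1) with $\gamma=0$. ∎

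## 3. OSCILLATING SPLINES

**DEFINITION 3.1.** A spline $r\in S_n$ is **oscillating** if it is nonzero and has $n$ sign changes.

By Lemma 2.1(3), the coefficients $r_0,\dots,r_n$ of an oscillating spline are nonzero and alternate in sign.

We will use Rolle's theorem in the following form. If $k\ge2$ and a nonzero spline has at least $m$ sign changes, then its derivative has at least $m+1$. This holds because the spline is absolutely continuous and has compact support. In particular, the derivative of an oscillating spline is oscillating, with $(k,n)$ replaced by $(k-1,n+1)$.

**LEMMA 3.2.** *Let $r\in S_n$ be oscillating. There are points $t_0=z_0<z_1<\dots<z_{n+1}=t_{n+k}$ such that the intervals $L_j:=[z_j,z_{j+1}]$, called the **lobes** of $r$, have the following properties.*

(1) *$L_j\subset[t_j,t_{j+k}]$. In the interior of each lobe, $|r|$ is positive, and is first nondecreasing and then nonincreasing. The sign of $r$ alternates from lobe to lobe.*

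(2) *If $k\ge2$, then $|r|$ has a unique maximum point $a_j$ in $L_j$. The endpoints of the lobes of $r'$ are $t_0,a_0,\dots,a_n,t_{n+k}$. For $1\le j\le n$,*
$$r(z_j)=0,\qquad r'(z_j)\ne0,\qquad t_j<z_j<t_{j+k-1}.$$

*Proof.* For $k=1$, the lobes are the cells. Let $k\ge2$ and apply the induction hypothesis to $r'$. Denote the endpoints of its lobes by $t_0,a_0,\dots,a_n,t_{n+k}$.

The spline $r$ is strictly monotone on each of these lobes and vanishes at $t_0$ and $t_{n+k}$. Since it has $n$ sign changes, the values $r(a_0),\dots,r(a_n)$ are nonzero and alternate. Thus $r$ has exactly one zero $z_j$ in $(a_{j-1},a_j)\subset(t_j,t_{j+k-1})$ for $1\le j\le n$, and no other zeros in $(t_0,t_{n+k})$. All the assertions follow. ∎

The next lemma is the main technical step. Its proof uses the idea behind V. A. Markov's lemma for polynomials, that interlacing of zeros passes to derivatives.

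**LEMMA 3.3.** *Let $n\ge1$ and $r,v\in S_n$. Suppose that $r$ is oscillating and dominates $v$. Suppose also that, for every real $\theta$, the spline $v-\theta r$ is nonzero and has at least $n-1$ sign changes. Then, for every compact interval $J$ of positive length,*
$$\|v\|_J\le c\Big(1+\frac h{|J|}\Big)\|r\|_J. \tag{3.3.1}$$

*Proof.* We use induction on $k$. For $k=1$, domination gives $|v|\le|r|$. Let $k\ge2$. By Rolle's theorem, the hypotheses hold for $r'$ and $v'$, so (3.3.1) is available for this pair.

*Step 1: for every $J$,*
$$\max_Jv-\min_Jv\le c\,(1+h/|J|)\|r\|_J. \tag{3.3.2}$$
If $J$ has at least $k-1$ interior knots, this follows from Lemma 2.4(2). Otherwise a longest piece $I_0$ satisfies $|I_0|\ge|J|/k$. The induction hypothesis and Markov's inequality for polynomials give
$$|I_0|\,\|v'\|_{I_0}\le c\,(1+h/|I_0|)\,|I_0|\,\|r'\|_{I_0}\le c\,(1+h/|J|)\|r\|_J.$$
Apply Lemma 2.4(1), taking for $\gamma$ any value of $v$ on $I_0$.

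*Step 2: $v$ has a zero in every lobe $L$ of $r$.* The first and last lobes contain $t_0$ and $t_{n+k}$, where $v$ vanishes. Suppose that $v$ has no zero in some other lobe $L$. Then $r/v$ is continuous on $L$, has one sign in the interior, and vanishes at the endpoints. Let $1/\theta$ be its value of largest modulus, attained at an interior point $\tau$.

On $L$, the spline $v-\theta r$ is zero or has the sign of $v$. It vanishes at $\tau$ but not at the endpoints. Choose $n$ points of the real line at which it alternates strictly in sign. At most one of them lies in $L$, and that one can be moved to an endpoint of $L$.

Now increase $|\theta|$ slightly. The signs at the chosen points and at both endpoints of $L$ are unchanged, while the sign at $\tau$ becomes opposite to that at the endpoints. This produces $n+1$ sign changes, contrary to Lemma 2.1(3).

*Step 3: conclusion.* If $J\not\subset(t_0,t_{n+k})$, then $v$ has a zero in $J$, and (3.3.2) suffices. Otherwise put $\Lambda:=\|r\|_J/|J|$. There is a point $t\in J$, not a knot, with $|r'(t)|\le c\Lambda$: this follows from Markov's inequality on a longest piece if $J$ has fewer than $k-1$ interior knots, and the other case is already settled by Lemma 2.4(2).

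By Lemma 3.2(1), the lobe of $r'$ containing $t$ has an endpoint $a$ such that $|r'|\le|r'(t)|$ between $t$ and $a$. If $a$ is $t_0$ or $t_{n+k}$, put $L:=\{a\}$. Otherwise $a$ is the maximum point of $|r|$ in a lobe of $r$, and we let $L$ be that lobe. In either case $v$ has a zero in $L$.

Let $J^*$ be the smallest interval containing $J$ and $L$. Then $|J^*|\le|J|+2kh$, and
$$\|r\|_{J^*}\le\|r\|_J+c\Lambda|t-a|\le c\Lambda|J^*|.$$
Since $v$ has a zero in $J^*$, (3.3.2) gives
$$\|v\|_J\le c\,(1+h/|J^*|)\Lambda|J^*|\le c\,(|J|+h)\Lambda,$$
which is (3.3.1). ∎

We now attach a test spline to each zero of $r$. It plays the role that $P(t)/(t-z)$ plays for an orthogonal polynomial $P$ with a zero at $z$. Properties (1) and (4) below, with their uniform constants, are what the knots contribute.

**PROPOSITION 3.4.** *For each $k\ge2$ there is $\kappa\in(0,1)$ with the following property. Let $r\in S_n$ be oscillating and $1\le j\le n$. Then there is $v\in S_{n-1}$ such that $v=\phi r$ on $\mathbb R\setminus\{z_j\}$, where*

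(1) *$\phi\le-1$ on $(-\infty,z_j)$;*

(2) *$\phi$ is continuous, nonnegative, and nonincreasing on $(z_j,\infty)$;*

(3) *inequality (3.3.1) holds for every $J$;*

(4) *$\phi\le c\kappa^{i-j}$ on $[t_i,\infty)$ whenever $i\ge j+2k$.*

*Proof.* By Lemmas 3.2(2) and 2.1(4), a spline $v\in S_{n-1}$ is determined by arbitrary values at $z_1,\dots,z_n$. First take values with $v(z_i)r'(z_i)>0$ for all $i$. Then every $v-\theta r$ alternates strictly at $z_1,\dots,z_n$, so it is nonzero and has at least $n-1$ sign changes.

Put $\theta_i:=v_i/r_i$. If $\theta$ differs from all the $\theta_i$, the sequence $(\theta_i-\theta)r_i$ has at least $n-1$ sign changes. Since the $r_i$ alternate, the sequence $\theta_i-\theta$ has at most one. Hence $(\theta_i)$ is monotone, and $\theta_n=0$.

The spline $v$ has at most $n-1$ sign changes, all of which occur between $z_1$ and $z_n$. On the first cell it is therefore zero or has the sign of $v(z_1)$, which is opposite to the sign of $r$ there. Thus
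$$\theta_0\le\theta_1\le\dots\le\theta_n=0. \tag{3.4.1}$$
As $v\ne0$, we have $\theta_0<0$, and $r$ dominates $v/|\theta_0|$. Lemma 3.3 gives
$$\|v\|_J\le c\,|\theta_0|\,(1+h/|J|)\|r\|_J. \tag{3.4.2}$$

Next, $v/r$ is nonincreasing inside each lobe. Indeed, at each $z_i$, $1\le i\le n$, it tends to $-\infty$ from the left and to $+\infty$ from the right. Suppose that $(v/r)(t)<\theta<(v/r)(t')$ for two points $t<t'$ of one lobe. Then $v-\theta r$ has three sign changes in that lobe if it is an inner lobe, and two if it is the first or last. In both cases there are at least $n+1$ in all, which is impossible.

Now keep $v(z_j)$ fixed and let the other values $v(z_i)$ tend to zero. The limit spline, again denoted by $v$, is nonzero. It satisfies (3.4.1) and (3.4.2), and $\phi:=v/r$ is nonincreasing inside each lobe. Multiply $v$ by a positive number so that $\theta_0=-1$. This gives (3).

For $1\le i\le n$ and $i\ne j$, both splines vanish and are differentiable at $z_i$, and $r'(z_i)\ne0$. So $\phi$ extends continuously across $z_i$. Moreover, $\phi=-1$ on the first cell of the support of $r$ and $\phi=0$ on the last. Extend $\phi$ by these constants beyond the support. Then (1) and (2) hold.

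For (4), let $J=[t_m,t_{m+k}]$ with $m\ge j+k$, so that $J$ lies to the right of $z_j$. If $r=0$ on $J$, then $\phi=0$ there. Otherwise put $\phi_0:=\phi(t_m)$ and $\phi_1:=\phi(t_{m+k})$. By Lemma 2.4(2),
$$\phi_1\|r\|_J\le\|v\|_J\le c\|r\|_J,$$
so $\phi_1\le c$. The spline $\phi_0r-v$ has coefficients $(\phi_0+|\theta_i|)r_i$, and therefore dominates $\phi_0r$. A second application of Lemma 2.4(2) gives
$$\phi_0\|r\|_J\le c\,\|\phi_0r-v\|_J\le c\,(\phi_0-\phi_1)\|r\|_J.$$
We may take $c>1$, and then $\phi_1\le(1-1/c)\phi_0$. Use the first bound for $m=j+k$ and the second for $m=j+2k,\,j+3k,\dots$. This proves (4) with $\kappa=(1-1/c)^{1/k}$. ∎

## 4. WEIGHTED LEAST SQUARES

A *weight* will mean a measurable function $w:\mathbb R\to[0,1]$. The next theorem concerns an orthogonal spline, whose support may be arbitrarily long. It gives the bound that the Cauchy–Schwarz inequality would give if the support had length $h$.

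**THEOREM 4.1.** *Let $w$ be an everywhere positive weight. If $r\in S_n$ and $\int wrN_i=0$ for $0\le i<n$, then*
$$\int w|r|\le c\,h^{1/2}\Big(\int wr^2\Big)^{1/2}. \tag{4.1.1}$$

*Proof.* Assume $r\ne0$. Then $r_n\ne0$, since $r$ is not orthogonal to itself.

Suppose that $r$ vanishes on a cell in $[t_0,t_{n+k}]$. By Lemma 2.1(1), the part of $r$ to the left of that cell belongs to $S_{n-1}$. It is orthogonal to $r$, hence to itself, and so it is zero. After discarding initial B-splines and renumbering, we may therefore assume that $r$ vanishes on no cell in $[t_0,t_{n+k}]$. If now $n=0$, the Cauchy–Schwarz inequality gives (4.1.1). This always happens when $k=1$, so assume $k\ge2$ and $n\ge1$.

By Lemma 2.1(5), some $k$-fold primitive $e$ of $wr$ vanishes at $t_0,\dots,t_{n+k-1}$. Thus $e^{(k-1)}$ has $n+1$ distinct zeros in $[t_0,t_{n+k-1}]$. Between two consecutive ones, $wr$ has integral zero, so $r$ takes both signs. Hence $r$ is oscillating.

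With the notation of Lemma 3.2 and Proposition 3.4, define
$$\mu_j:=\int_{L_j}wr^2,\qquad F_j:=\sum_{i<j}\mu_i,\qquad D_j:=\sum_{i=j}^n\kappa^{i-j}\mu_i.$$
Fix $1\le j\le n$. We estimate the integral of $w|r|$ over $M_j:=[a_{j-1},a_j]$, an interval on which $r$ is monotone.

Let $v=\phi r$ be given by Proposition 3.4. Since $\int wrv=0$ and $\phi\le-1$ to the left of $z_j$,
$$F_j\le\int_{z_j}^\infty\phi\,wr^2. \tag{4.1.2}$$
For $y>0$, the set $\{t\in M_j\mid|r(t)|\le y\}$ is an interval $[\alpha,\alpha+d]$ with $z_j$ in its interior and $d\le kh$. We claim that
$$F_j\le c_0\Big(hy^2+\frac hd\,D_j\Big), \tag{4.1.3}$$
where $c_0$ depends only on $k$.

Let $\beta$ be the largest point of $[z_j,z_j+d]$ such that $|r|\le y$ on $[z_j,\beta]$. Then $\beta\ge\alpha+d$, and $|r|\le y$ on $[\alpha,\beta]$. Proposition 3.4(3) gives $|v|\le chy/d$ on $[\alpha,\beta]$. Because $w\le1$ and $\beta-z_j\le d$,
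$$\int_{z_j}^\beta\phi\,wr^2=\int_{z_j}^\beta wrv\le chy^2. \tag{4.1.4}$$

We also have $\phi(\beta)\le ch/d$. If $\beta<z_j+d$, this follows from $|r(\beta)|=y$. If $\beta=z_j+d$, apply Proposition 3.4(3) to $[z_j,\beta]$. It shows that $\phi\le ch/d$ at a point where $|r|$ is largest on that interval, and $\phi$ is nonincreasing.

So $\phi\le ch/d$ on $[\beta,\infty)$. Use this bound on the lobes $L_i$ with $j\le i<j+2k$, and Proposition 3.4(4) on the later lobes. Since $h/d\ge1/k$, we obtain
$$\int_\beta^\infty\phi\,wr^2\le c\,\frac hd\,D_j.$$
Together with (4.1.2) and (4.1.4), this proves (4.1.3).

Now choose $y:=(F_j/(2c_0h))^{1/2}$, which is positive. Then (4.1.3) gives $d\le2c_0hD_j/F_j$. Both $D_j$ and $\mu_{j-1}+\mu_j$ are at most $D_{j-1}/\kappa$. Splitting $M_j$ according to whether $|r|\le y$, we find
$$\int_{M_j}w|r|\le yd+\frac{\mu_{j-1}+\mu_j}{y}\le c\,h^{1/2}\frac{D_{j-1}}{F_j^{1/2}}.$$
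By the Cauchy–Schwarz inequality, the same integral is at most $c\,h^{1/2}D_{j-1}^{1/2}$. The smaller of the two bounds gives
$$\int_{M_j}w|r|\le c\,h^{1/2}\frac{D_{j-1}}{(F_j+D_{j-1})^{1/2}}. \tag{4.1.5}$$

It remains to sum over $j$. Put $G_0:=0$ and $G_j:=D_0+\dots+D_{j-1}$. Summing geometric series shows that
$$(1-\kappa)G_j\le F_j+D_{j-1}\qquad\text{and}\qquad(1-\kappa)G_n\le\int wr^2.$$
Hence (4.1.5) yields
$$\sum_{j=1}^n\int_{M_j}w|r|\le c\,h^{1/2}\sum_{j=1}^n\frac{G_j-G_{j-1}}{G_j^{1/2}}\le c\,h^{1/2}G_n^{1/2}\le c\,h^{1/2}\Big(\int wr^2\Big)^{1/2}.$$
The two remaining intervals $[t_0,a_0]$ and $[a_n,t_{n+k}]$ have length at most $kh$, and the Cauchy–Schwarz inequality applies to them. ∎

**LEMMA 4.2.** *Let $w$ be any weight. If $r\in S_n$ and $\int wrN_i=0$ for $0\le i\le n-k$, then (4.1.1) holds.*

*Proof.* Suppose first that $w>0$. Orthonormalize $N_0,\dots,N_n$ in $L_2(w)$, in this order. Theorem 4.1 applies to each of the resulting splines, and at most $k$ of them occur in the expansion of $r$. This gives (4.1.1).

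In general, put $w_\delta:=\max\{w,\delta\}$ for $0<\delta<1$. Let $r^\delta$ be $r$ minus its $L_2(w_\delta)$ projection onto $S_{n-k}$, where $S_{n-k}=\{0\}$ if $n<k$. Then $\int w_\delta(r^\delta)^2\le\int w_\delta r^2$. Since $r$ is orthogonal to $r-r^\delta$ in $L_2(w)$,
$$\int w(r-r^\delta)^2=\int w(r^\delta)^2-\int wr^2\le\int(w_\delta-w)r^2\longrightarrow0\qquad(\delta\to0).$$
By the first part, $\int w|r^\delta|\le c\,h^{1/2}(\int w_\delta r^2)^{1/2}$. All the supports lie in $[t_0,t_{n+k}]$, so we may let $\delta\to0$. ∎

Let $V$ be the span of finitely many consecutive B-splines. For $\eta\in L_2(\mathbb R)$, choose $\sigma\in V$ to minimize $\int w(\eta-\sigma)^2$, and define the *weighted residual*
$$T_w\eta:=w(\eta-\sigma).$$
This is the only function of the form $w(\eta-\sigma)$, $\sigma\in V$, that is orthogonal to $V$. We have $T_w=w^{1/2}(I-\Pi)w^{1/2}$, where $\Pi$ is the orthogonal projection onto $w^{1/2}V$. So $T_w$ is a self-adjoint contraction on $L_2(\mathbb R)$, and it annihilates $V$.

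**THEOREM 4.3.** *For every weight $w$, every bounded $\eta\in L_2(\mathbb R)$, and every interval $J$ with $|J|\le h$,*
$$\|T_w\eta\|_{L_2(J)}\le c\,h^{1/2}\|\eta\|_\infty.$$

*Proof.* Let $\xi\in L_2$ be supported in $J=[\alpha,\beta]$, and write $T_w\xi=w(\xi-\sigma)$. Outside $J$ we have $T_w\xi=-w\sigma$, and
$$\int_{\mathbb R\setminus J}w\sigma^2\le\int w(\xi-\sigma)^2\le\|\xi\|_2^2.$$

Consider the B-splines of $V$ with $t_i<\alpha$, and let $r$ be the corresponding part of $\sigma$. Then $r=\sigma$ on $(-\infty,\alpha)$. All of these B-splines, except at most the last $k$, are supported in $(-\infty,\alpha]$. Those are orthogonal to $r$ with respect to the weight $w\chi_{(-\infty,\alpha)}$. Lemma 4.2 gives
$$\int_{-\infty}^\alpha|T_w\xi|\le c\,h^{1/2}\|\xi\|_2.$$
The same bound holds on $(\beta,\infty)$ by reflection, and on $J$ by the Cauchy–Schwarz inequality. Thus $\|T_w\xi\|_1\le c\,h^{1/2}\|\xi\|_2$, and
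$$\Big|\int\xi\,T_w\eta\Big|=\Big|\int\eta\,T_w\xi\Big|\le c\,h^{1/2}\|\eta\|_\infty\|\xi\|_2.$$
Taking the supremum over $\xi$ completes the proof. ∎

To state the version for other exponents, let $J_\nu:=[\nu h,(\nu+1)h]$ and
$$\|x\|_{p,h}:=h^{1/p-1/2}\,\big\|\big(\|x\|_{L_2(J_\nu)}\big)_{\nu\in\mathbb Z}\big\|_{\ell_p}.$$

**COROLLARY 4.4.** *For every weight $w$ and every $\eta\in L_2(\mathbb R)$,*
$$\|T_w\eta\|_{p,h}\le c\|\eta\|_p\quad(2\le p\le\infty),\qquad\|T_w\eta\|_p\le c\|\eta\|_{p,h}\quad(1\le p\le2).$$

*Proof.* The first inequality holds for $p=2$ because $T_w$ is a contraction, and for $p=\infty$ by Theorem 4.3. The Riesz–Thorin theorem for mixed norms [1] gives the intermediate exponents. The second inequality is the dual of the first. ∎

## 5. MAIN RESULTS

We return to the setting of the Introduction. Extend $\Delta$ to a knot sequence $(t_i)$ by steps of length $h$, and let $V$ be spanned by the B-splines that do not vanish a.e. on $\Omega$. Then $S$ is the restriction of $V$ to $\Omega$. Elements of $L_2(\Omega)$ are extended by zero.

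Define $A$ on $X:=L_2(\Omega)$ by $Ax:=(\int xN_i)_{N_i\in V}$. The range of $A^*$ is $S$. Throughout this section $C$ is an order interval, $b\in A(C)$, and $K:=C\cap A^{-1}(b)$.

**LEMMA 5.1.** *For any $x,x'\in X$ there is a weight $w$, vanishing outside $\Omega$, such that*
$$P_K(x)-P_K(x')=T_w(x-x'-\sigma)\qquad\text{for all }\sigma\in S.$$

*Proof.* We first reduce to the case $b\in\operatorname{ri}A(C)$. Fix $g\in K$. If $b\notin\operatorname{ri}A(C)$, the separation theorem provides $\psi\in S$ such that $\int\psi(z-g)\le0$ for all $z\in C$, with strict inequality for some $z$.

Given $z\in C$, the function equal to $z$ where $\psi(z-g)>0$ and to $g$ elsewhere also belongs to $C$. It follows that $\psi(z-g)\le0$ a.e. Consequently
$$C':=\Big\{z\in C\ \Big|\ \int\psi(z-g)=0\Big\}=\{z\in C\mid z=g\text{ a.e. on }\{\psi\ne0\}\}$$
is again an order interval. It contains $K$, and $\dim A(C')<\dim A(C)$. After finitely many such replacements, we reach an order interval that defines the same set $K$ and whose image has $b$ in its relative interior. (It is the extremal set $C_b$ of [6, Section 4].) Call this order interval $C$.

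By Theorem 1.1, there are $\sigma_1,\sigma_2\in S$ with
$$P_K(x)=P_C(x+\sigma_1),\qquad P_K(x')=P_C(x'+\sigma_2).$$
The map $P_C$ truncates the value at each point $t$ to $[l(t),u(t)]$. Truncation is nondecreasing and has Lipschitz constant $1$. Hence
$$P_K(x)-P_K(x')=w\,(x-x'+\sigma_1-\sigma_2)$$
for a weight $w$ vanishing outside $\Omega$. The left side is orthogonal to $S$, since both projections lie in $A^{-1}(b)$. So it equals $T_w(x-x')$, which is unchanged when an element of $S$ is subtracted from $x-x'$. ∎

Lemma 5.1 and Theorem 4.3 immediately give the first main result.

**THEOREM 5.2.** *For all $x,x'\in X$ and every interval $J\subset\Omega$ with $|J|\le h$,*
$$\Big(\frac1h\int_J|P_K(x)-P_K(x')|^2\Big)^{1/2}\le c\,\operatorname{dist}_\infty(x-x',S). \tag{5.2.1}$$
*The constant depends only on $k$.*

Now let $f\in W_2^k(\Omega)$ with $f^{(k)}\in C$, and take $b:=Af^{(k)}$. Suppose that $s$ and $f$ have the same derivatives of order less than $k$ at the left endpoint. By Taylor's formula, the remaining interpolation conditions in (1.0.1) say that $f^{(k)}-s^{(k)}$ is orthogonal to the polynomials of degree less than $k$ and to the functions $(\tau-\cdot\,)_+^{k-1}$, $\tau\in\Delta$. These span $S$.

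The best constrained interpolant therefore exists and is unique, and $s^{(k)}=P_K(0)$. Since $f^{(k)}\in K$,
$$f^{(k)}-s^{(k)}=P_K(f^{(k)})-P_K(0). \tag{5.2.2}$$
Thus (5.2.1) bounds the local mean square error in the $k$th derivative. The second main result concerns the lower derivatives.

**THEOREM 5.3.** *Let $f\in W_2^k(\Omega)$ with $f^{(k)}\in C$, and let $s$ be its best constrained interpolant on any mesh of size $h$. Then, for $2\le p\le\infty$ and $0\le j<k$,*
$$\|f^{(j)}-s^{(j)}\|_p\le c\,h^{k-j}\operatorname{dist}_p(f^{(k)},S).$$
*The constant depends only on $k$.*

*Proof.* Put $\mathcal Mx(t):=h^{-1}\int_{t-kh}^{t+kh}|x|$. On $J_\nu$, this is at most the sum of the averages of $|x|$ over $J_{\nu-k},\dots,J_{\nu+k}$. Hölder's inequality therefore gives
$$\|\mathcal Mx\|_p+\|\mathcal Mx\|_{p,h}\le c\min\{\|x\|_p,\|x\|_{p,h}\},\qquad1\le p\le\infty. \tag{5.3.1}$$

Extend $e:=f-s$ by zero. By the end conditions, $e\in W_2^k(\mathbb R)$, and $e$ vanishes at every knot. By Rolle's theorem, each of $e,\dots,e^{(k-1)}$ has a zero in every interval $[t_i,t_{i+k}]$. Repeated integration from these zeros yields
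$$|e^{(j)}|\le c\,h^{k-j}\mathcal Me^{(k)},\qquad0\le j<k. \tag{5.3.2}$$
By (5.2.2) and Lemma 5.1, $e^{(k)}=T_w(f^{(k)}-\sigma)$ for every $\sigma\in S$. Hence (5.3.1) and Corollary 4.4 give
$$\|e^{(j)}\|_p\le c\,h^{k-j}\|e^{(k)}\|_{p,h}\le c\,h^{k-j}\|f^{(k)}-\sigma\|_p.$$
Take the infimum over $\sigma$. ∎

**COROLLARY 5.4.** *Let $1\le p\le\infty$ and $k<m\le2k$. If $f\in W_p^m(\Omega)$ and $f^{(k)}\in C$, then its best constrained interpolant satisfies*
$$\|f^{(j)}-s^{(j)}\|_p\le c\,h^{m-j}\|f^{(m)}\|_p,\qquad0\le j<k.$$
*If $p\le2$, this also holds for $j=k$.*

*Proof.* Let $\sigma\in S$ be the image of $f^{(k)}$ under a local quasi-interpolant that reproduces polynomials of degree less than $k$ and whose local uniform norm is bounded in terms of $k$ (see [3, 17]). By Taylor's formula, $\eta:=f^{(k)}-\sigma$ satisfies $|\eta|\le c\,h^{m-k}\mathcal Mf^{(m)}$ on $\Omega$.

By (5.3.1), both $\|\eta\|_p$ and $\|\eta\|_{p,h}$ are at most $c\,h^{m-k}\|f^{(m)}\|_p$. For $p\ge2$, apply Theorem 5.3. For $p\le2$, the second inequality of Corollary 4.4, applied to $e^{(k)}=T_w\eta$, gives the case $j=k$. The cases $j<k$ then follow from (5.3.1) and (5.3.2). ∎

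*Remarks.* (1) No method using the same data has a better uniform order than $h^{2k}$ on the $k$-convex functions with $\|f^{(2k)}\|_\infty\le1$. To see this, take a smooth $\psi$ supported inside a longest mesh interval, with $\|\psi^{(2k)}\|_\infty=1$ and $\|\psi\|_\infty\ge c^{-1}h^{2k}$. For large $M$, the two functions $Mt^k\pm\psi(t)$ are $k$-convex and have the same data.

(2) Theorem 5.2 uses only that $S$ is spanned by consecutive B-splines. It therefore also applies when only function values are interpolated, as in [15]. In that case $S$ is spanned by the B-splines supported in $\Omega$. The end conditions in (1.0.1) are what give $S$ its full approximation order near the endpoints.

## 6. TWO EXAMPLES

In both examples $k=2$, so $S$ consists of the continuous piecewise linear functions. We construct $\sigma\in S$ and $g\in C$ such that $P_C(\sigma)-g$ is orthogonal to $S$. If $f''=g$, then Theorem 1.1(1) shows that $s''=P_C(\sigma)$.

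The first example shows that Shadrin's theorem does not extend to best convex interpolation.

**EXAMPLE 6.1.** *For every $R\ge1$ there are a mesh of three points and a function $f$ with $0\le f''\le1$ whose best convex interpolant satisfies $\|s''\|_\infty=R$.*

Let $\Delta=\{-\ell,0,1\}$, with $\ell>0$ to be chosen, and let $\sigma$ take the values $R,-R^2,1$ at these points. Put $\theta:=1/(1+R)$ and $\varepsilon:=1/(1+R^2)$. Then $P_C(\sigma)=\sigma_+$ is supported on $[-\ell,-\ell+\theta\ell]\cup[1-\varepsilon,1]$. Its integrals against the hat function at $-\ell$, the hat function at $1$, and the constant $1$ are, respectively,
$$\frac{\ell R\theta(3-\theta)}6,\qquad\frac\varepsilon2-\frac{\varepsilon^2}6,\qquad\frac{\ell R\theta}2+\frac\varepsilon2.$$

Set $\gamma:=R\theta(3-\theta)/3<1$, and choose $d\in(0,\varepsilon/2)$ with $d-d^2/2=\varepsilon/2-\varepsilon^2/6$. The function
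$$g:=\gamma\chi_{[-\ell,0]}+\chi_{[1-d,1]}$$
has the same first two integrals as $\sigma_+$. The third agrees if $\ell(\gamma-R\theta/2)=\varepsilon/2-d$. This equation determines a positive $\ell$, since $\gamma-R\theta/2=R\theta(3-2\theta)/6>0$. Thus $0\le g\le1$, while $s''=\sigma_+$ has maximum $R$. ∎

The second example shows that the exponent $2$ in (5.2.1) cannot be raised for general order intervals, even on uniform meshes.

**EXAMPLE 6.2.** *For $n\ge1$, let $\Delta=\{-1,0,\dots,n+1\}$. There are an order interval $C$ and a function $f$ with $f''\in C$ and $|f''|\le5$ such that*
$$\int_n^{n+1}|f''-s''|^p\ge\tfrac13\,2^{(n-1)(p-2)},\qquad2\le p<\infty. \tag{6.2.1}$$

Put $\ell:=4^{1-n}$, $E_{-1}:=[-1,0]$, and $E_n:=[n,n+\ell]$. For $0\le j<n$, let $E_j$ be the interval of length $2^{-j-1}$ centered at $j+\frac13$. Let $E$ be the union of these intervals, and let $C$ consist of the functions that vanish outside $E$.

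Define $\sigma\in S$ by $\sigma(-1)=1$, $\sigma(j)=(-2)^j$ for $0\le j\le n$, and
$$\sigma(t)=(-2)^n\Big(1-\frac{3(t-n)}{2\ell}\Big),\qquad n\le t\le n+1.$$
For $0\le j<n$, the function $\sigma$ vanishes at the center of $E_j$, and $|\sigma|\le\frac34$ on $E_j$. Let $\rho=0$ outside $E$, and let
$$\rho(t)=-4-6t\ \text{ on }E_{-1},\qquad\rho=3(-1)^j\ \text{ on }E_j\ \ (0\le j<n),\qquad\rho=\sigma\ \text{ on }E_n.$$

Integrate $\rho$ against the hat function at $j$, where $0\le j\le n$. The mesh interval on the right contributes $(-\frac12)^j$, and the one on the left contributes $-(-\frac12)^j$. The integrals against the hat functions at $-1$ and $n+1$ vanish as well. So $\rho$ is orthogonal to $S$.

The function $g:=\sigma\chi_E-\rho$ belongs to $C$ and satisfies $|g|\le5$. For $f''=g$ we have $s''-f''=\rho$. Since $|\rho|\ge2^{n-1}$ on $[n,n+\ell/3]$, (6.2.1) follows. ∎

*Remark.* This example also shows that (5.2.1) is not a consequence of uniform decay in the local $L_2$ norm. Here the map $f''\mapsto f''-s''$ is the linear contraction $T_w$ with $w=\chi_E$. Let $n>10$, and replace $g$ by $g\chi_{[-1,10]}$. This changes $g$ by at most $\frac18$ in $L_2$. The new function $f$ is linear on $[10,n+1]$, and yet
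$$\|f''-s''\|_{L_2[n,n+1]}\ge3^{-1/2}-\tfrac18>0.4$$
for every such $n$. A constraint can therefore carry an error of fixed size across arbitrarily many mesh intervals. Theorem 5.2 shows that errors carried in this way nevertheless cannot accumulate.

## REFERENCES

1. A. Benedek and R. Panzone, The spaces $L^p$, with mixed norm, *Duke Math. J.* **28** (1961), 301–324.
2. C. de Boor, A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio, *Math. Comp.* **30** (1976), 765–771.
3. C. de Boor, "A Practical Guide to Splines," rev. ed., Springer-Verlag, New York, 2001.
4. C. de Boor and G. J. Fix, Spline approximation by quasiinterpolants, *J. Approx. Theory* **8** (1973), 19–45.
5. C. K. Chui, F. Deutsch, and J. D. Ward, Constrained best approximation in Hilbert space, *Constr. Approx.* **6** (1990), 35–64.
6. F. Deutsch, W. Li, and J. D. Ward, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory* **90** (1997), 385–414.
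7. A. L. Dontchev, H.-D. Qi, L. Qi, and H. Yin, A Newton method for shape-preserving spline interpolation, *SIAM J. Optim.* **13** (2002), 588–602.
8. J. Douglas, Jr., T. Dupont, and L. Wahlbin, Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems, *Math. Comp.* **29** (1975), 475–483.
9. M. von Golitschek, On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem, *J. Approx. Theory* **181** (2014), 30–42.
10. U. Hornung, Interpolation by smooth functions under restrictions on the derivatives, *J. Approx. Theory* **28** (1980), 227–237.
11. J. Z. Huang, Local asymptotics for polynomial spline regression, *Ann. Statist.* **31** (2003), 1600–1635.
12. L. D. Irvine, S. P. Marin, and P. W. Smith, Constrained interpolation and smoothing, *Constr. Approx.* **2** (1986), 129–151.
13. K. Kopotun and A. Shadrin, On $k$-monotone approximation by free knot splines, *SIAM J. Math. Anal.* **34** (2003), 901–924.
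14. T. M. Lebair and J. Shen, A two stage $k$-monotone B-spline regression estimator: Uniform Lipschitz property and optimal convergence rate, *Electron. J. Stat.* **12** (2018), 1388–1428.
15. C. A. Micchelli, P. W. Smith, J. Swetits, and J. D. Ward, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.
16. L. Ramshaw, Blossoms are polar forms, *Comput. Aided Geom. Design* **6** (1989), 323–358.
17. L. L. Schumaker, "Spline Functions: Basic Theory," Wiley, New York, 1981.
18. A. Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture, *Acta Math.* **187** (2001), 59–137.
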